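# Decay Rates of Phase-Type SIS Processes: Sharper Bounds on Every Network and Linear-Size Approximations under Bounded Burden

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decay rate of a susceptible-infected-susceptible (SIS) process with phase-type transmission and recovery times is determined by an exponentially large matrix. Ogura and Preciado bounded this rate from below using a matrix whose size is linear in the number $n$ of nodes. We improve their result in two ways. First, on every connected undirected network and for all phase-type laws, each partition of the edges into connected blocks gives a strictly larger lower bound. For exponential laws with homogeneous rates, blocks of at most two edges also strictly improve the non-backtracking bound of Masuda, Preciado, and Ogura, provided that the network has at least three edges. Second, fix the laws and a bound on the *burden*, which is the expected total infected time per initially infected node. We show that a matrix with $n\epsilon^{-O(1)}$ rows then determines the exact decay rate within $\epsilon$. This gives a deterministic fully polynomial approximation scheme on such networks.

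## I. Introduction

How quickly an infection disappears from a network is a basic question in the analysis and control of spreading processes. For the Markovian SIS model, the classical lower bound on the exponential decay rate involves the largest adjacency eigenvalue [8]. Second-order bounds were later obtained in [13] and, using the non-backtracking matrix, in [11].

These bounds require exponential transmission and recovery times, and other distributions can change the spread substantially [17]. The authors of [5] derived a mean-field threshold for general distributions. Ogura and Preciado [14] introduced a model with phase-type times and proved that its decay rate satisfies $\lambda\ge-\eta(\mathcal A)$, where $\eta(\mathcal A)$ is the spectral abscissa of a matrix of size linear in $n$. To our knowledge, this is the best rigorous bound available for that model on general networks. Refined pair and message-passing methods [4], [10] provide approximations rather than bounds.

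The bound of [14] counts every infection attempt as a success, including attempts on nodes that are already infected. It is hard to account for the failed attempts because the process need not be monotone. An additional infection can block a later one that would have restarted the clocks of a node at a more favorable time.

In this paper, we prove two results that do not require monotonicity.

1. For every connected undirected network, all phase-type laws, and every partition $\mathcal B$ of the edges into connected blocks, we construct a bound satisfying $\lambda\ge\lambda_{\mathcal B}>-\eta(\mathcal A)$ (Theorem V.1). For homogeneous exponential laws and at least three edges, blocks of at most two edges strictly improve [11] as well (Corollary V.3).
2. For fixed laws and bounded burden, a submatrix of the generator with at most $C^kn$ rows determines $\lambda$ within $Ce^{-ck}$, where $c$ and $C$ do not depend on the network (Theorem V.4). The hypothesis holds on regular networks, and on networks of uniformly subexponential growth, whenever the bound of [14] is nonnegative. For exponential laws, it holds on all networks of maximum degree $\Delta$ below the epidemic threshold of the $\Delta$-regular tree.

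The first result cuts chains of transmission at the boundaries of subgraphs, an idea that goes back to Hammersley [9] and is familiar from household models [3]. We add a controller that represents interference from outside a block. The second result uses the process conditioned to survive [6] and its returns to states with one infected node. Such regeneration arguments are known for subcritical contact processes and related automata in translation-invariant settings [2], [7], [16]. Our main new step, Lemma V.9, replaces the subadditivity of the contact process by an estimate that is uniform over networks.

Section II collects preliminaries, and Section III describes the model. Section IV decomposes the process into clusters. Section V states and proves the main results, and Section VI works out two examples.

## II. Mathematical Preliminaries

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected graph with $n\ge2$ nodes, adjacency matrix $A$, neighbor sets $\mathcal N_i$, and maximum degree $\Delta$. Inequalities between matrices are entrywise, and $\mathbf 1$ is the all-ones vector. We write $\otimes$ and $\oplus$ for the Kronecker product and sum, $\operatorname{spr}$ for the spectral radius, and $\eta$ for the spectral abscissa.

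A square matrix $X$ is Metzler if its off-diagonal entries are nonnegative. For such a matrix, $\eta(X)$ is an eigenvalue with a nonnegative eigenvector. It cannot increase when entries are decreased or when we pass to a principal submatrix. If $X$ is irreducible, these comparisons are strict and the eigenvector is positive. Finally, $\eta(X)<0$ if and only if $Xv<0$ for some $v>0$.

We use two elementary lemmas.

**Lemma II.1.** *Let $\mathcal L$ generate a finite Markov chain, let $0<\alpha<1$, and let $f=f_1^{1-\alpha}f_2^\alpha$ with $f_1,f_2\ge0$. At every state where $f>0$,*
$$\frac{\mathcal Lf}{f}\le(1-\alpha)\frac{\mathcal Lf_1}{f_1}+\alpha\frac{\mathcal Lf_2}{f_2}.$$

*Proof.* Apply the weighted arithmetic-geometric mean inequality to $f(x')/f(x)$ for each transition $x\to x'$. ∎

**Lemma II.2.** *Suppose that an experiment runs in rounds. Given the earlier rounds, each round succeeds with probability at least $a\in(0,1)$, and its duration $\ell$ satisfies $E[e^{a\ell}]\le D$, where $D>1$. Then the time $\zeta$ at which the first successful round ends satisfies $P(\zeta>r)\le Ce^{-cr}$, where $c,C>0$ depend only on $a$ and $D$.*

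*Proof.* If $\zeta>r$, then the first $j$ rounds either all fail or together last longer than $r$. Hence $P(\zeta>r)\le(1-a)^j+D^je^{-ar}$. Take $j=\lfloor ar/(2\log D)\rfloor$. ∎

## III. SIS Model with Phase-Type Times

### A. The Model

Transmission and recovery times follow the phase-type distributions $(\phi,T)$ and $(\psi,R)$, which have $p$ and $q$ transient phases. We call this pair *the laws*, and we set $b=-T\mathbf 1$ and $\delta=-\eta(R)>0$. We assume that every phase can be reached from the corresponding initial distribution. Deleting unreachable phases leaves the process unchanged and can only improve the bound of [14].

**Definition III.1** ([14]). An infected node carries one recovery clock and one transmission clock for each neighbor. The clocks move independently through their phases according to $R$ and $T$. When the recovery clock is absorbed, the node becomes susceptible. When a transmission clock is absorbed, the node *attempts* to infect the corresponding neighbor, and the clock restarts from $\phi$. If that neighbor is susceptible, it becomes *freshly infected*, meaning that its clocks start independently from $\psi$ and $\phi$.

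As in [14], we drive the process by independent Poisson counters, one for each possible move of each clock. Each jump of a counter carries an independent mark specifying any phases to be drawn. The clocks of an infected node move at total rate at most
$$\nu=\max_\ell|R_{\ell\ell}|+\Delta\max_\ell|T_{\ell\ell}|.$$

The infected nodes and their phases form a finite Markov chain $\xi$ with generator $\mathcal L$. For a state $x$, let $\mathcal I(x)$ be its infected set and let $|x|=|\mathcal I(x)|$. The infection-free state is denoted by $0$, and $x$ is a *singleton* if $|x|=1$. Let $Q$ be the transition rate matrix restricted to the nonzero states.

**Definition III.2.** The *decay rate* and the *burden* are
$$\lambda=-\max_{\mathcal V_0}\limsup_{t\to\infty}\frac{\log E|\xi(t)|}{t},\qquad \Theta=\max_{x\ne0}\frac1{|x|}\int_0^\infty E_x|\xi(t)|\,dt,$$
where $\mathcal V_0$ ranges over the nonempty sets of nodes that are freshly infected at time $0$.

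### B. The First-Order Bound

The main theorem of [14] states that $\lambda\ge-\eta(\mathcal A)$. Up to a permutation of coordinates,
$$\mathcal A=I_n\otimes\Lambda+A\otimes\big((\phi\otimes\psi)(b\otimes\mathbf 1)^\top\big),\qquad \Lambda=(T^\top+\phi b^\top)\oplus R^\top .$$

To compare it with our bounds, let $\rho$ be a recovery time, and let $\tau_1<\tau_2<\cdots$ be the attempt times of an independent transmission clock. For $s<\delta$, define
$$m(s)=E\sum_{k:\,\tau_k<\rho}e^{s\tau_k}=\int_0^\infty e^{st}(b\otimes\mathbf 1)^\top e^{\Lambda t}(\phi\otimes\psi)\,dt .$$

**Lemma III.3.** *There is a unique $s_1<\delta$ with $m(s_1)\operatorname{spr}A=1$, and $-\eta(\mathcal A)\le s_1$.*

*Proof.* The integrand is $e^{st}P(\rho>t)$ times the renewal density of the attempts, which is bounded and has a positive limit. Since every phase is reachable, $P(\rho>t)$ is at least a positive multiple of $e^{-\delta t}$. Thus $m$ increases continuously and strictly from $0$ to $\infty$ on $(-\infty,\delta)$.

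Let $v$ be the Perron vector of $A$, and let $w=\int_0^\infty e^{s_1t}e^{\Lambda t}(\phi\otimes\psi)\,dt$. Then $\Lambda w=-s_1w-\phi\otimes\psi$ and $(b\otimes\mathbf 1)^\top w=m(s_1)$. Hence $\mathcal A(v\otimes w)=-s_1(v\otimes w)$. ∎

## IV. Cluster Representations

This section bounds the process on $\mathcal G$ by controlled processes on its subgraphs. Throughout, $s<\delta$, and an infection at time $t$ is given the weight $e^{st}$.

### A. Censored Processes

A *block* is a nonempty set of edges that forms a connected subgraph.

**Definition IV.1.** A *censored process* on a block $B$ is the SIS process on $B$ in which a controller may cancel attempts. A canceled attempt restarts the transmission clock but infects nobody. The decisions must be predictable with respect to a filtration in which the counters are marked Poisson processes. In particular, they cannot use the mark of the current jump.

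For nodes $i,j$ of $B$, let $g^B_{ij}(s)\in[0,\infty]$ be the supremum of the expected total weight of the infections of $j$ at positive times. The supremum is over all censored processes on $B$ that start with $i$ freshly infected and all other nodes susceptible. The remaining entries of the $n\times n$ matrix $g^B(s)$ are zero.

These entries are values of finite Markov decision problems with nonnegative rewards [15]. For a choice $\pi$ of attempts to cancel, let $\mathcal L^\pi$ be the generator and let $\beta^\pi_j$ be the rate at which $j$ becomes infected. By Dynkin's formula, every $v\ge0$ satisfying
$$\mathcal L^\pi v+sv+\beta_j^\pi\le0\quad\text{for all }\pi\text{ and all nonzero states}\tag{1}$$
bounds the expected weight from above. The optimal value, when finite, is the least such $v$. Thus $g^B(s)$ can be computed by linear programs whose size depends only on $B$ and the laws. A single edge has $(1+pq)^2$ states.

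### B. Decomposition into Clusters

For a partition $\mathcal B$ of $\mathcal E$ into blocks, define, with the convention $0\cdot\infty=0$,
$$\Gamma_{\mathcal B}(s)=\sum_{r\ge1}\ \sum_{\substack{B_1,\dots,B_r\in\mathcal B\\ B_l\ne B_{l+1}}}g^{B_1}(s)\cdots g^{B_r}(s).\tag{2}$$
We write $g^{\mathcal G}$ for the matrix of the block consisting of all edges.

**Lemma IV.2.** *For every partition, $g^{\mathcal G}(s)\le\Gamma_{\mathcal B}(s)$.*

*Proof.* Consider a censored process on $\mathcal G$ started from $i$. Fix an infection of a node $i'$ at time $\sigma$, and a block $B$ containing $i'$. Its *$B$-cluster* consists of this infection and those descending from it through edges of $B$ only.

Regard a node as susceptible whenever it is not undergoing an infection of the cluster. The cluster then follows the rules of a censored process on $B$, driven by the counters after $\sigma$. Indeed, its only additional failed attempts are those on nodes infected outside the cluster, and this condition is known just before the attempt.

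The phases drawn at $\sigma$ are independent of $\sigma$ and of the ancestry of the infection. Given these data, the later infections of $j$ in the cluster therefore have expected weight at most $e^{s\sigma}g^B_{i'j}(s)$.

Every infection at a positive time has a unique chain of transmissions from the initial one. Cut this chain into maximal runs of edges in a common block. By induction on $r$, the infections of $j$ with block sequence $B_1,\dots,B_r$ have expected weight at most $(g^{B_1}\cdots g^{B_r})_{ij}$. Summing proves the claim. ∎

The next lemma shows that no controller can make all attempts succeed.

**Lemma IV.3.** *There is a continuous function $\kappa$, depending only on the laws, such that $0\le\kappa(s)<m(s)$ and, for every partition,*
$$\Gamma_{\mathcal B}(s)\le\sum_{r\ge1}(\kappa(s)A)^r.$$

*Proof.* In a censored process, consider the attempts made along one edge during one infection, measuring time from its start. If the first attempt succeeds, let $\rho'$ be the duration of the resulting infection. Otherwise, let $\rho'$ be an independent recovery time. In either case, $\rho'$ has the recovery law and is independent of $(\rho,\tau_1,\tau_2)$, because it is generated by separate draws and counters.

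On the event $\{\tau_2<\rho,\ \tau_2-\tau_1<\rho'\}$, at least one of the first two attempts fails. The successful attempts therefore have expected weight at most
$$\kappa(s)=m(s)-E\big[\min\{e^{s\tau_1},e^{s\tau_2}\};\ \tau_2<\rho,\ \tau_2-\tau_1<\rho'\big].$$
The event has positive probability, so $\kappa<m$. Continuity follows from dominated convergence.

Induction over generations now gives $g^B\le\sum_{r\ge1}(\kappa A_B)^r$, where $A_B$ is the adjacency matrix of $B$, padded with zeros. Substitute this into (2). Each word in the matrices $A_B$ occurs exactly once, and $A=\sum_BA_B$. ∎

## V. Decay Rate Analysis

### A. A Strictly Better Bound on Every Network

Let $\mathcal M_{\mathcal B}(s)$ be the matrix indexed by the pairs $(B,i)$, where $B\in\mathcal B$ and $i$ is a node of $B$, with entries
$$[\mathcal M_{\mathcal B}(s)]_{(B,i),(B',j)}=\begin{cases}g^B_{ij}(s),&B'\ne B,\\0,&B'=B.\end{cases}$$
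It has at most $2|\mathcal E|$ rows. Define
$$\lambda_{\mathcal B}=\sup\{s<\delta:\ \text{every }g^B(s)\text{ is finite and }\operatorname{spr}\mathcal M_{\mathcal B}(s)<1\}.$$
The following is our first main result.

**Theorem V.1.** *For every connected graph, all phase-type laws, and every partition $\mathcal B$ into blocks,*
$$\lambda\ \ge\ \lambda_{\mathcal B}\ >\ -\eta(\mathcal A).$$
*Passing to a coarser partition into blocks never decreases $\lambda_{\mathcal B}$.*

Before the proof, we describe two special cases. For the partition into single edges we use the subscript "edge". On one edge, $g^B$ has diagonal entries $g_0(s)$ and off-diagonal entries $g_1(s)$. Identify the index $(\{i,j\},i)$ with the directed edge $(i,j)$. Let $J$ be the permutation matrix that reverses directed edges. Let $\mathcal H$ be the non-backtracking matrix, whose nonzero entries are $\mathcal H_{(i,j),(j,k)}=1$ for $k\ne i$. The first corollary follows directly from the definitions.

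**Corollary V.2.** *We have $\mathcal M_{\rm edge}=(g_1I+g_0J)\mathcal H$. Its spectral radius is at most $(\Delta-1)(g_0+g_1)$, with equality on regular graphs.*

Next, consider exponential laws with transmission rate $\beta$ and recovery rate $\delta$. The bound of [11, Theorem 2] is $\lambda\ge\gamma_2$, where $-\gamma_2$ is the spectral abscissa of the system
$$\dot u_i=-\delta u_i+\beta\sum_{j\in\mathcal N_i}u_{ji},\qquad \dot u_{ij}=\delta u_i-(\beta+2\delta)u_{ij}+\beta\sum_{k\in\mathcal N_i\setminus\{j\}}u_{ki}.\tag{3}$$

**Corollary V.3.** *For exponential laws, $\lambda_{\rm edge}\ge\gamma_2$. If $\mathcal G$ has at least three edges and $\mathcal B$ consists of one pair of adjacent edges and otherwise of single edges, then $\lambda_{\mathcal B}>\lambda_{\rm edge}$.*

*Proof of Theorem V.1.* Writing (2) in terms of powers of $\mathcal M_{\mathcal B}$ shows that the condition defining $\lambda_{\mathcal B}$ is equivalent to the finiteness of $\Gamma_{\mathcal B}(s)$.

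Since $\lambda\ge0$, it suffices for the first inequality to consider $0\le s<\delta$ with $\Gamma_{\mathcal B}(s)$ finite. The descendants of each initially infected node form a censored process on $\mathcal G$. An infection that starts at time $\sigma\le t$ lasts beyond $t$ with probability at most $E[e^{s\rho}]e^{-s(t-\sigma)}$. Hence Lemma IV.2 gives
$$E|\xi(t)|\le E[e^{s\rho}]\,e^{-st}\sum_{i\in\mathcal V_0}\Big(1+\sum_j[\Gamma_{\mathcal B}(s)]_{ij}\Big),$$
and so $\lambda\ge s$.

By Lemma IV.3, $\kappa(s_1)\operatorname{spr}A<1$. This inequality persists for some $s>s_1$, and $\Gamma_{\mathcal B}(s)$ is finite there. Thus $\lambda_{\mathcal B}>s_1\ge-\eta(\mathcal A)$ by Lemma III.3.

Finally, let $\mathcal B'$ be coarser than $\mathcal B$. Apply Lemma IV.2 inside each block of $\mathcal B'$ and substitute the result into the series for $\Gamma_{\mathcal B'}$. Each term of $\Gamma_{\mathcal B}$ occurs exactly once, so $\Gamma_{\mathcal B'}\le\Gamma_{\mathcal B}$. ∎

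*Proof of Corollary V.3.* For exponential laws, a censored process is contained in the uncensored process driven by the same counters. Moreover, the expected weight of the infections of $j$, including any initial one, equals
$$(\delta-s)\int_0^\infty e^{st}P(j\text{ is infected at }t)\,dt.\tag{4}$$
Cancellation therefore never helps. Put $D=(\delta-s)(\beta+2\delta-s)$. As long as $D>\beta\delta$, first-step analysis on one edge gives
$$g_1I+g_0J=\beta(2\delta-s)(DI-\beta\delta J)^{-1}.\tag{5}$$

Let $s<\gamma_2$. Applying the stability criterion of Section II to the transpose of (3) gives positive numbers $w_i,w_{ij}$ with
$$(\delta-s)w_i>\delta\sum_{j\in\mathcal N_i}w_{ij},\qquad(\beta+2\delta-s)w_{ij}>\beta w_j+\beta\sum_{k\in\mathcal N_j\setminus\{i\}}w_{jk}.$$
Thus $s<\delta$. Eliminating $w_j$ shows that $w=(w_{ij})$ satisfies $(DI-\beta\delta J)w>\beta(2\delta-s)\mathcal Hw$. This forces $D>\beta\delta$, and (5) then gives $\mathcal M_{\rm edge}w<w$. Hence $\lambda_{\rm edge}\ge\gamma_2$.

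For the second claim, note that the column $(B,i)$ of $\mathcal M_{\mathcal B}$ vanishes if $i$ belongs to no other block. Deleting these indices preserves the spectral radius. It leaves an irreducible matrix, since $\mathcal G$ is connected and $g^B_{ij}>0$ for all nodes $i,j$ of $B$. The same applies to $\mathcal M_{\rm edge}$.

Let $B$ be the two-edge block and let $s^*=\lambda_{\rm edge}$. The two indices of $\mathcal M_{\rm edge}$ given by the edges of $B$ and its middle node form a principal submatrix of spectral radius $g_0$. By (5), $g_0\to\infty$ as $D\downarrow\beta\delta$, so $\operatorname{spr}\mathcal M_{\rm edge}(s^*)=1$. Since there is a third edge, irreducibility gives $g_0(s^*)<1$. Therefore the series $\Gamma^B$, obtained by applying (2) to the two edges of $B$, is finite and continuous near $s^*$. So is $g^B\le\Gamma^B$.

Replace $g^B$ by $\Gamma^B$ in $\mathcal M_{\mathcal B}$ to obtain a matrix $\mathcal M'$. The corresponding series is $\Gamma_{\rm edge}$, which is finite for $s<s^*$. Hence $\operatorname{spr}\mathcal M'(s^*)\le1$.

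In the process on $B$, with positive probability a cluster attempts to infect the middle node while that node is infected in another cluster. By (4), the estimate in Lemma IV.2 for the expected weight at the middle node is then strict. This weight enters every entry of the relevant row of $\Gamma^B$ with a positive coefficient. Thus $g^B_{ij}(s^*)<\Gamma^B_{ij}(s^*)$ for all nodes $i,j$ of $B$. Irreducibility gives $\operatorname{spr}\mathcal M_{\mathcal B}(s^*)<1$, and continuity gives $\lambda_{\mathcal B}>s^*$. ∎

### B. Arbitrary Accuracy at Linear Size

The *span* of a nonzero state $x$ is the least number of nodes in a connected subgraph containing $\mathcal I(x)$. Let $Q_k$ be the principal submatrix of $Q$ on the states of span at most $k$, and set $\lambda_k=-\eta(Q_k)$. Our second main result is the following.

**Theorem V.4.** *Fix the laws and a number $\Theta_0$. There are $c,C>0$ such that, for every connected graph with $\Theta\le\Theta_0$ and every $k\ge1$, the matrix $Q_k$ has at most $C^kn$ rows and*
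$$\lambda_k-Ce^{-ck}\ \le\ \lambda\ \le\ \lambda_k .$$

**Corollary V.5.** *Fix $\Theta_0$ and laws with rational parameters. For graphs with $\Theta\le\Theta_0$ and $0<\epsilon<1/2$, a number in $[\lambda-\epsilon,\lambda]$ can be computed deterministically from a matrix with $n\epsilon^{-O(1)}$ rows, in time polynomial in $n$ and $1/\epsilon$.*

*Proof.* Take $k=O(\log(1/\epsilon))$ such that $Ce^{-ck}\le\epsilon/2$. Locate $\lambda_k\in[0,\nu]$ within $\epsilon/2$ by bisection, using the fact that $s<\lambda_k$ if and only if $(Q_k+sI)v\le-\mathbf 1$ has a solution $v\ge0$. Subtract $\epsilon/2$ from the lower endpoint. ∎

Every finite network has finite burden. The next proposition gives families on which the burden is bounded independently of $n$.

**Proposition V.6.** *For fixed laws, $\Theta$ is uniformly bounded on each of the following families.*

(a) *Graphs of maximum degree at most $d$, if $(d-1)(g_0(0)+g_1(0))<1$. This includes all $d$-regular graphs whenever they satisfy $\eta(\mathcal A)\le0$.*

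(b) *Graphs with $\eta(\mathcal A)\le0$ whose balls of radius $r$ have at most $f(r)$ nodes, where $f$ is fixed and $\log f(r)=o(r)$.*

(c) *For exponential laws, graphs of maximum degree at most $d$, if $\beta/\delta$ is below the global survival threshold of the infinite $d$-regular tree. The same holds for subgraphs of $\mathbb Z^d$ below the threshold of $\mathbb Z^d$.*

*Proof.* Let $\bar\rho$ be the largest mean time to recovery from any phase, and let $\chi=\max_i\sum_jg^{\mathcal G}_{ij}(0)$. During its initial infection, a node directly causes at most $\nu\bar\rho$ infections on average. Each of these has at most $\chi$ descendants on average. Hence $\Theta\le\bar\rho+\nu\bar\rho^2(1+\chi)$.

In case (a), Lemma IV.2 gives $\chi\le d\bar g/(1-(d-1)\bar g)$, where $\bar g=g_0(0)+g_1(0)$. The assertion about regular graphs follows from Theorem V.1 and Corollary V.2.

In case (b), $m(0)\operatorname{spr}A\le1$ by Lemma III.3. The Cauchy–Schwarz inequality gives $(A^r\mathbf 1)_i\le(\operatorname{spr}A)^r\sqrt{f(r)}$. Lemmas IV.2 and IV.3 then give $\chi\le\sum_r(\kappa(0)/m(0))^r\sqrt{f(r)}<\infty$.

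For (c), we use [1, Theorem 1.2]: on a transitive graph, below the global survival threshold, the expected total infected time from one node is finite. Monotonicity and additivity of the Markovian process settle the claim for subgraphs. For a general graph of maximum degree at most $d$, we lift the process to its universal cover, as in [12]. Infect one lift of each initially infected node, and cancel an attempt whenever some lift of its target is infected. This process projects to $\xi$ with the same number of infected nodes, and it is dominated by the process on the $d$-regular tree. ∎

We now prepare the proof of Theorem V.4. Assume $\Theta\le\Theta_0$. From here on, a *constant* is a positive number depending only on the laws and $\Theta_0$, and on $k$ when this is displayed.

If the process starts from one freshly infected node, each neighbor receives an attempt with probability $P(\tau_1<\rho)$ and is then infected at least once. Hence $\Theta\ge\Delta P(\tau_1<\rho)E[\rho]$. We may therefore replace $\Delta$ and $\nu$ by constant upper bounds. The total rate $\nu_x$ of leaving $x$ is at most $\nu|x|$, and every nonzero transition rate is at least a constant $\nu_0\le\nu$.

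**Lemma V.7.** *There are a constant $c_1$ and a function $W$ such that*
$$1\le W(x)\le e^{|x|},\qquad \mathcal LW(x)\le-c_1|x|W(x),$$
*and $W(x')\le eW(x)$ for every transition $x\to x'$.*

*Proof.* The function $V_\infty(x)=\int_0^\infty E_x|\xi(t)|\,dt$ satisfies $|x|/\nu\le V_\infty(x)\le\Theta_0|x|$. It also satisfies $\mathcal LV_\infty=-|x|\le-V_\infty/\Theta_0$. Consequently,
$$E_x|\xi(t)|\le\nu\Theta_0e^{-t/\Theta_0}|x|.\tag{6}$$
Put $t_0=\Theta_0\log(2\nu\Theta_0)$ and $V(x)=\int_0^{t_0}E_x|\xi(t)|\,dt$. Then $\mathcal LV(x)=E_x|\xi(t_0)|-|x|\le-|x|/2$.

Drive two copies of the process by the same counters. Each counter involves one node or the two ends of an edge, and the counters involving a given node have total rate at most a constant $\nu_1$. A jump creates at most one new node of disagreement, and only if it involves an existing one. The expected number of disagreements thus grows by a factor of at most $e^{\nu_1t}$.

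Put $L=2t_0e^{\nu_1t_0}$. A transition changes at most two nodes, so it changes $V$ by at most $L$. Comparison with the state $0$ gives $V(x)\le L|x|$.

Let $W=e^{\theta V}$ with $\theta=\min\{1/L,\,1/(4\nu L^2)\}$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathcal LW/W\le-\theta|x|/2+\nu|x|\theta^2L^2\le-\theta|x|/4 .$$
Take $c_1=\theta/4$. ∎

**Lemma V.8.** *There is a function $h$ with $h(0)=0$, positive elsewhere, such that $\mathcal Lh=-\lambda h$. Moreover, $\lambda=-\eta(Q)$ and $0<\lambda<\nu_x$ for $x\neq0$. Define*
$$h_i=\max\{h(x):\mathcal I(x)=\{i\}\},\qquad \bar h(x)=\sum_{i\in\mathcal I(x)}h_i .$$
*For each $k$, there is a constant $H_k\ge1$ such that:*

(a) *$h(x')\le H_kh(x)$ if $x\neq0$ and $\mathcal I(x)\cup\mathcal I(x')$ lies in a connected set of at most $k$ nodes;*

(b) *$\bar h(x)\le H_kh(x)$ if $|x|\le k$.*

*Proof.* Let $S$ be a connected set of at least two nodes, and let $x,x'$ be nonzero states supported on $S$. We construct a path of transitions from $x$ to $x'$ through such states.

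First let all but one node recover. The remaining node infects a neighbor in $S$ and recovers. Next, spread the infection along a spanning tree of $S$. Every clock is now in a newly drawn phase, which we may choose within the support of its initial distribution. Finally, let the nodes outside $\mathcal I(x')$ recover, and advance the other clocks to their phases in $x'$.

Taking $S=\mathcal V$ shows that $Q$ is irreducible. Let $h$ be its Perron vector. Since $E_xh(\xi(t))=e^{\eta(Q)t}h(x)$ and the state space is finite, $\lambda=-\eta(Q)$. This number is positive by (6). The eigenvalue equation reads
$$\sum_{x'\ne x}Q_{xx'}h(x')=(\nu_x-\lambda)h(x).$$
It gives $\lambda<\nu_x$, and $h(x')\le(\nu|x|/\nu_0)h(x)$ for each transition.

For (a), take $|S|\le k+1$ and apply this inequality along a shortest path of the above kind. Its length is at most $(1+qp^\Delta)^{k+1}$. For (b), fix $i\in\mathcal I(x)$. The other nodes can recover in at most $qk$ transitions, after which (a) applies to the resulting singleton. Sum over $i$ and enlarge $H_k$. ∎

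Define $U=W\bar h$. The function $\bar h$ increases only when a node $i$ infects a neighbor $j$, and the increase is $h_j\le H_2h_i$. Therefore
$$\mathcal LU(x)=\bar h(x)\,\mathcal LW(x)+\sum_{x'\ne x}Q_{xx'}W(x')\big(\bar h(x')-\bar h(x)\big)\le(e\nu H_2-c_1|x|)U(x).$$
Since $\lambda<\nu$, setting $C_1=\nu+e\nu H_2$ gives
$$(\mathcal L+\lambda)U\le(C_1-c_1|x|)U.\tag{7}$$
Fix a constant integer $K\ge\max\{2,\,2C_1/c_1\}$.

We also use the kernel $\Pi_{xx'}=Q_{xx'}/(\nu_x-\lambda)$ for $x'\ne x$, with zero diagonal. For functions vanishing at $0$, it satisfies $\Pi f-f=(\mathcal L+\lambda)f/(\nu_x-\lambda)$. Hence $\Pi h=h$, and for $f\ge0$ and $a\ge0$,
$$(\mathcal L+\lambda)f(x)\le-a|x|f(x)\quad\Longrightarrow\quad\Pi f(x)\le e^{-a/\nu}f(x).\tag{8}$$

The next lemma is the main step. It shows that infected nodes cannot cooperate by more than a controlled factor, wherever they are located.

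**Lemma V.9.** *The number $M=\max_{x\ne0}h(x)/U(x)$ is bounded by a constant.*

*Proof.* **Step 1: a maximizer has few infected nodes.** Let $x^*$ attain $M$. The function $MU-h$ is nonnegative and vanishes at $x^*$. Thus
$$0\le(\mathcal L+\lambda)(MU-h)(x^*)=M(\mathcal L+\lambda)U(x^*),$$
and (7) gives $|x^*|\le K$.

**Step 2: separated groups.** Color the infected nodes, and let each new infection inherit the color of its source. A colored state is a tuple $y=(y_1,\dots,y_l)$ of states with disjoint infected sets, whose union we denote by $x$. The colored chain projects to $\xi$ and has the same exit rates. We use $\mathcal L$ and $\Pi$ for it as well, and (7) and (8) remain valid.

Call $y$ *split* if at least two colors are present and no nodes of different colors are adjacent. Define
$$F(y)=\sum_ah(y_a)\prod_{a'\ne a}W(y_{a'}).$$
At a split state, the generator acts as it does on independent copies of $\xi$. Each nonzero term of $F$ contains a factor $W(y_{a'})$ with $y_{a'}\ne0$. Lemma V.7 therefore gives
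$$(\mathcal L+\lambda)F\le-c_1F,\qquad\text{and in particular}\quad\Pi F\le F.\tag{9}$$

Let $\alpha=c_1/(c_1+C_1)$ and $\Phi=F^{1-\alpha}U^\alpha$. By Lemma II.1, (7), and (9), at split states
$$(\mathcal L+\lambda)\Phi\le\big(-(1-\alpha)c_1+\alpha C_1-\alpha c_1|x|\big)\Phi=-\alpha c_1|x|\Phi .$$
If $|x|\le K$, Lemma V.8(b) gives $U\le e^KH_KF$, and hence $U\le e^KH_K\Phi$. Put $C_2=2C_1e^KH_K/(\alpha c_1)$. Then
$$C_1U\le\tfrac12c_1|x|U+\tfrac12\alpha c_1|x|C_2\Phi ,$$
because the first term suffices when $|x|\ge K$ and the second suffices when $1\le|x|\le K$.

Consequently, $\Psi=U+C_2\Phi$ satisfies $(\mathcal L+\lambda)\Psi\le-\frac12\alpha c_1|x|\Psi$ at split states. With $c_2=\alpha c_1/(2\nu)$, (8) gives
$$\Pi\Psi\le e^{-c_2}\Psi\quad\text{at split states}.\tag{10}$$

We claim that, if all nodes of different colors are at distance greater than an integer $N\ge0$, then
$$h(x)\le F(y)+Me^{-c_2N}\Psi(y).\tag{11}$$
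For $N=0$, this follows from $h\le MU\le M\Psi$. If at most one color is present, then $h(x)=F(y)$. In the remaining case, $y$ is split, and after one transition different colors are at distance greater than $N-1$. The induction hypothesis, $h=\Pi h$, (9), and (10) now prove (11).

**Step 3: choosing the groups.** Set $r_0=1$. Given $r_j$, put $D_j=e^KH_{Kr_j}$ and choose a constant integer $r_{j+1}>r_j$ such that
$$(1+C_2D_j)e^{-c_2r_{j+1}}\le\tfrac12 .$$
Join two nodes of $\mathcal I(x^*)$ when their distance is at most $r_j$. The number of components is nonincreasing in $j$ and lies between $1$ and $K$. Hence, for some $j<K$, the components at scales $r_j$ and $r_{j+1}$ coincide. Color $x^*$ by these components to obtain $y$.

Each $y_a$ has span at most $Kr_j$, so $h(y_a)\le H_{Kr_j}\bar h(y_a)$ by Lemma V.8(a). It follows that $F(y)\le D_jU(x^*)$ and $\Psi(y)\le(1+C_2D_j)U(x^*)$. Different colors are at distance greater than $r_{j+1}$. Applying (11) with $N=r_{j+1}$ and dividing by $U(x^*)$ gives $M\le D_j+M/2$. Thus $M\le2\max_{j<K}D_j$. ∎

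*Proof of Theorem V.4.* For $k\le n$, every state of span at most $k$ is supported on a connected set of exactly $k$ nodes. Walking around a spanning tree shows that there are at most $n\Delta^{2k}$ such sets. Each supports at most $(1+qp^\Delta)^k$ states. Since $Q_k=Q$ for $k\ge n$, this proves the size bound. The inequality $\lambda\le\lambda_k$ holds because $Q_k$ is a principal submatrix of $Q$.

For the lower bound, consider the chain conditioned to survive, whose generator is
$$\hat Q=\operatorname{diag}(h)^{-1}(Q+\lambda I)\operatorname{diag}(h).$$
Its jump chain has transition probabilities $\hat\Pi_{xx'}=\Pi_{xx'}h(x')/h(x)$. We show that it returns quickly to the singletons.

Let $\hat U=MU/h\ge1$. By (7) and (8), $\hat\Pi\hat U\le e^{-c_1/(2\nu)}\hat U$ when $|x|>K$. Starting from $x$, the number of jumps needed to enter $\{|x|\le K\}$ thus exceeds $r$ with probability at most
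$$\hat U(x)e^{-c_1r/(2\nu)}.\tag{12}$$
Moreover, $\hat U(x)\le Me^{l}H_l$ whenever $|x|\le l$.

Now let $|x|\le K$, and choose $i\in\mathcal I(x)$ maximizing $h_i$. Then $h(x)\le MKe^Kh_i$. The other nodes can recover in at most $qK$ transitions, ending at a singleton $x'$ with $h(x')\ge h_i/H_1$. The $\hat\Pi$-probability of this path is the product of its $\Pi$-weights times $h(x')/h(x)$. It is therefore at least
$$\Big(\frac{\nu_0}{\nu K}\Big)^{qK}\frac1{MKe^KH_1},$$
which is bounded below by a constant by Lemma V.9.

Define a round to consist of $qK$ jumps, followed by as many further jumps as are needed to enter $\{|x|\le K\}$. Call it successful if it visits a singleton. After the first $qK$ jumps, at most $K+qK$ nodes are infected. By (12), the length of a round therefore has a uniformly bounded exponential moment. Lemma II.2 shows that, from every state with $|x|\le K$, the number of jumps needed to reach a singleton has an exponential tail with constant parameters.

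An *excursion* begins with a jump out of a singleton and ends at the next singleton. At most two nodes are infected after its first jump, and each jump increases the span by at most one. Hence, whatever its starting state, an excursion reaches a span greater than $k$ with probability at most $\epsilon_k=C_3e^{-c_3k}$, for constants $c_3,C_3$.

Watch the chain only while it is at singletons, and kill it when such an excursion begins. Its killing rate is at most $\nu\epsilon_k$. Consequently, the conditioned chain started from a singleton $x$ keeps its span at most $k$ up to time $t$ with probability at least $e^{-\nu\epsilon_kt}$. In terms of $Q_k$ and the restriction of $h$, this says that
$$e^{\lambda t}\,\frac{(e^{Q_kt}h)(x)}{h(x)}\ge e^{-\nu\epsilon_kt}.$$
Letting $t\to\infty$ gives $\lambda-\lambda_k\ge-\nu\epsilon_k$, as required. ∎

**Remark V.10.** The constants in Theorem V.4 are computable but very large, so Corollary V.5 is a complexity result rather than a practical prescription. Also, we have not shown that the approximation is uniform over all networks with $\eta(\mathcal A)<0$; our proof requires bounded burden. On every connected network, however, $\lambda_{\mathcal B}\le\lambda\le\lambda_k$ holds and involves no unspecified constants.

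## VI. Numerical Examples

We give two examples that can be checked by hand.

First, let transmission be exponential with rate $\beta$, and let recovery consist of two successive phases of rate $2$. Then $m(0)=\beta$. By Lemma III.3, the bound of [14] can be positive on a $3$-regular graph only if $\beta<1/3$.

On one edge, write $\ell_1\ell_2$ for the recovery phases of the two nodes, with $0$ meaning susceptible. We count infections of the second node, using the following function $v$.

| State | 10 | 20 | 01 | 02 | 11 | 12 | 21 | 22 |
|---|---|---|---|---|---|---|---|---|
| $36v$ | 15 | 8 | 3 | 2 | 7 | 10 | 4 | 5 |

For $s=0$ and no cancellation, $36$ times the left-hand side of (1) equals
$$28\beta-14,\quad32\beta-16,\quad4\beta-2,\quad8\beta-4$$
at the first four states, and it vanishes at the others. Cancellation only lowers these values.

If $\beta<1/2$, then (1) remains valid after multiplying $v$ by a factor slightly below one. Hence $g_0(0)+g_1(0)<(3+15)/36=1/2$. By Proposition V.6(a) and (6), the decay rate is bounded away from zero on all graphs of maximum degree $3$, and Theorem V.4 applies to them. The certified range grows from $\beta<1/3$ to $\beta<1/2$.

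Second, take exponential laws with $\delta=1$ and $\beta=1/4$, on a $4$-regular graph whose edges can be partitioned into triangles. The bound of [14] is $0$. By (5) and Corollary V.2,
$$\gamma_2\le\lambda_{\rm edge}=(5-\sqrt{17})/4\approx0.219 .$$
For the partition into triangles, every row of $\mathcal M_{\mathcal B}$ sums to the expected weight of further infections in a triangle with one infected node. This is at most $v_1$ whenever $v\ge0$ satisfies
$$(\tfrac32-s)v_1\ge\tfrac12(1+v_2),\qquad(\tfrac52-s)v_2\ge2v_1+\tfrac12(1+v_3),\qquad(3-s)v_3\ge3v_2 .$$
At $s=0.26$, these inequalities hold for $v=(0.9999,\,1.479,\,1.62)$. Therefore $\lambda\ge0.26$.

## VII. Conclusion

We have strictly improved the decay rate bound of [14] on every connected undirected network and for all phase-type laws. For fixed laws and bounded burden, we have also shown that any prescribed accuracy can be reached with a matrix of size linear in the number of nodes and polynomial in the inverse error.

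It remains open whether a comparable approximation exists for all networks with $\eta(\mathcal A)<0$. Another direction is to use the block bounds in the design of containment strategies.

## References

[1] M. Aizenman and P. Jung, "On the critical behavior at the lower phase transition of the contact process," *ALEA*, vol. 3, pp. 301–320, 2007.

[2] E. Andjel, F. Ezanno, P. Groisman, and L. T. Rolla, "Subcritical contact process seen from the edge: Convergence to quasi-equilibrium," *Electron. J. Probab.*, vol. 20, no. 32, 2015.

[3] F. Ball, "Stochastic and deterministic models for SIS epidemics among a population partitioned into households," *Math. Biosci.*, vol. 156, pp. 41–67, 1999.

[4] G. Cantwell and C. Moore, "Threshold and quasi-stationary distribution for the SIS model on networks," arXiv:2509.11706, 2025.

[5] E. Cator, R. van de Bovenkamp, and P. Van Mieghem, "Susceptible-infected-susceptible epidemics on networks with general infection and cure times," *Phys. Rev. E*, vol. 87, 062816, 2013.

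[6] N. Champagnat and D. Villemonais, "Exponential convergence to quasi-stationary distribution and Q-process," *Probab. Theory Related Fields*, vol. 164, pp. 243–283, 2016.

[7] P. A. Ferrari, H. Kesten, and S. Martínez, "R-positivity, quasi-stationary distributions and ratio limit theorems for a class of probabilistic automata," *Ann. Appl. Probab.*, vol. 6, pp. 577–616, 1996.

[8] A. Ganesh, L. Massoulié, and D. Towsley, "The effect of network topology on the spread of epidemics," in *Proc. IEEE INFOCOM*, 2005, pp. 1455–1466.

[9] J. M. Hammersley, "Percolation processes: Lower bounds for the critical probability," *Ann. Math. Statist.*, vol. 28, pp. 790–795, 1957.

[10] P. Mann and S. Dobson, "Space–time message passing for endemic diseases," arXiv:2608.08343, 2026.

[11] N. Masuda, V. M. Preciado, and M. Ogura, "Analysis of the susceptible-infected-susceptible epidemic dynamics in networks via the non-backtracking matrix," *IMA J. Appl. Math.*, vol. 85, 2020; arXiv:1906.04269.

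[12] J.-C. Mourrat and D. Valesin, "Phase transition of the contact process on random regular graphs," *Electron. J. Probab.*, vol. 21, 2016.

[13] M. Ogura and V. M. Preciado, "Second-order moment-closure for tighter epidemic thresholds," *Systems Control Lett.*, vol. 113, pp. 59–64, 2018.

[14] M. Ogura and V. M. Preciado, "Stability of SIS spreading processes in networks with non-Markovian transmission and recovery," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020; arXiv:1606.08518.

[15] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[16] A. Sturm and J. M. Swart, "Subcritical contact processes seen from a typical infected site," *Electron. J. Probab.*, vol. 19, no. 53, 2014.

[17] P. Van Mieghem and R. van de Bovenkamp, "Non-Markovian infection spread dramatically alters the susceptible-infected-susceptible epidemic threshold in networks," *Phys. Rev. Lett.*, vol. 110, 108701, 2013.
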